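# A Short Proof of Threshold-in-Threshold Optimality among Symmetric Policies for Remote Estimation with a Side Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Gao, Akyol, and Başar on a sensor that may stay silent, use a noisy channel, or use a perfect channel. The source density is symmetric and unimodal, and the distortion is quadratic. Noisy transmissions use piecewise affine coding, with the sign of the source sent over a side channel. The theorem states that a threshold-in-threshold policy is optimal among symmetric scheduling policies. Its existing proofs rely on an inequality between conditional variances over intervals of equal probability. We give a short, self-contained proof that needs no such inequality. The cost is reduced to a function of one real variable, and unimodality is used once, to translate a fixed parabola toward the origin. The argument also shows that the optimum is attained.

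## I. Introduction

This paper gives a simpler proof of the main structural result of [1], on sensor scheduling and remote estimation over two channels.

In [2], a sensor with a limited number of noiseless transmissions was studied, and the best thresholds were found by dynamic programming. Symmetric threshold policies were shown to be optimal for noiseless problems with symmetric unimodal densities in [3], [4]. A single additive noise channel was treated in [5]. A different two-channel model, with packet drops and delays, was recently studied in [6].

In [1], Gao, Akyol, and Başar gave the sensor both a noisy and a perfect channel, and found that symmetric scheduling can be suboptimal. They then added a side channel carrying the sign of the source. For a symmetric unimodal source and piecewise affine coding, they showed that a threshold-in-threshold policy is optimal among symmetric policies [1, Corollary 2]. This is also Theorem 2 of the extended version [7].

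The difficulty is to exclude a gap between the silent and noisy regions in which the perfect channel is used. In [1], the gap is closed by moving the noisy interval inward while preserving its *probability*. One must then show that the conditional variance does not increase. That inequality is stated without proof in [1]. In [7, Proposition 1], it is obtained by differentiating the conditional variance along a family of intervals with an implicitly defined endpoint.

In this paper, we preserve the *length* of the interval, and we treat the center of the coding as a free variable that need not equal the conditional mean. The saving from the noisy channel is then the integral of a fixed nonnegative function against a translate of the density, so its monotonicity is immediate. The variance inequality, its derivative calculations, and the case analysis by intersection points in [1] are all unnecessary.

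The other ingredients are known. The cost formula and the pointwise comparison of the three actions come from [1], [7]. Exchanging the minimizations over regions and centers is standard in quantization [8] and has been used in remote estimation [9], [10]. The translation step is an elementary relative of Anderson's inequality [11]. Our proofs do not invoke any of these results.

## II. Problem Formulation

### A. System Model

The theorem of [1] concerns a single stage, so we omit the time index until Section V. The sensor observes a real random variable $X$ with density $p_X$ and chooses $U=f(X)\in\{0,1,2\}$, where $f$ is measurable. The decoder learns $U$ and produces an estimate $\hat X$.

- If $U=0$, nothing is sent, and $\hat X$ is the best constant estimate.
- If $U=1$, an encoder sends $Y$, with average power $P_T>0$. The decoder receives $\tilde Y=Y+V$ and, over the side channel, $S=\operatorname{sgn}(X)$.
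- If $U=2$, the perfect channel is used and $\hat X=X$.

### B. Decision Strategies

We work under the assumptions of the modified problem in [1].

**Assumption 1.** The density $p_X$ is even, and it is nonincreasing on $[0,\infty)$.

**Assumption 2.** The noise $V$ is independent of $X$, with mean zero and variance $\sigma_V^2\in(0,\infty)$.

**Assumption 3.** When $U=1$, the coding is piecewise affine:
$$
Y=S\alpha\,\big(X-\mathbb E[X\mid U=1,S]\big),\qquad
\hat X=\frac{S}{\alpha}\,\frac{\gamma}{\gamma+1}\,\tilde Y+\mathbb E[X\mid U=1,S].
$$
Here $\gamma=P_T/\sigma_V^2$ and $\alpha=\sqrt{P_T/\operatorname{Var}(X\mid U=1,S)}$.

**Assumption 4.** The scheduling policy is symmetric: $f(x)=f(-x)$.

Assumption 3 presupposes a finite conditional variance. This is automatic if the noisy region $\{f=1\}$ is bounded or if $\mathbb E[X^2]<\infty$.

### C. Optimization Problem

Under the *soft constraint*, the actions have prices $c_0=0$ and $c_1,c_2\in[0,\infty)$, and the goal is to minimize
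$$
J(f)=\mathbb E\big[c_U+(X-\hat X)^2\big].
$$
A policy is *threshold-in-threshold* if, for some $0\le\beta_1\le\beta_2$,
$$
f(x)=\begin{cases}0,& |x|\le\beta_1,\\ 1,& \beta_1<|x|\le\beta_2,\\ 2,& |x|>\beta_2.\end{cases}\tag{1}
$$

## III. Preliminaries

We first compute the cost of a symmetric policy. Let $Z=|X|$, which has the nonincreasing density $q=2p_X$ on $[0,\infty)$. Put $\kappa=1/(\gamma+1)\in(0,1)$. By symmetry, $S$ is a fair sign independent of $(Z,U)$.

On $\{U=0\}$, a constant estimate $d$ has squared error $(SZ-d)^2$, whose average over $S$ is $Z^2+d^2$. The best constant is therefore $d=0$.

Suppose $\mathbb P(U=1)>0$, and let $m$ and $v$ be the mean and variance of $Z$ given $U=1$. Then $\mathbb E[X\mid U=1,S]=Sm$ and $\alpha^2=P_T/v$. On $\{U=1\}$, Assumption 3 gives
$$
S(X-\hat X)=\kappa\Big(Z-m-\frac{\gamma}{\alpha}V\Big).
$$
By Assumption 2, the conditional mean squared error is $\kappa^2(v+\gamma v)=\kappa v$.

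For $z,b\ge0$, define
$$
J_0(z,b)=z^2,\qquad J_1(z,b)=c_1+\kappa(z-b)^2,\qquad J_2(z,b)=c_2 .
$$
Since $v$ is the minimum of $\mathbb E[(Z-b)^2\mid U=1]$, attained at $b=m\ge0$, we obtain
$$
J(f)=\min_{b\ge0}\ \mathbb E\big[J_{f(Z)}(Z,b)\big].\tag{2}
$$
This also holds when $\mathbb P(U=1)=0$, since $b$ then plays no role.

## IV. The Problem with Soft Constraint

### A. Main Result

**Theorem 1.** *Under Assumptions 1–4, for any $c_1,c_2\in[0,\infty)$, the minimum of $J$ over symmetric policies is attained by a policy of the form (1) with $0\le\beta_1\le\beta_2<\infty$. If $c_1,c_2>0$, one can take $\beta_1>0$.*

*Proof.* For $b\ge0$, let
$$
\Phi(b)=\mathbb E\Big[\min_{i\in\{0,1,2\}}J_i(Z,b)\Big].
$$
Call a symmetric policy *greedy for $b$* if it selects a smallest $J_i(z,b)$ at every $z\ge0$. By (2), every symmetric policy costs at least $\inf\Phi$, and a policy that is greedy for $b$ costs at most $\Phi(b)$. It therefore suffices to find a minimizer of $\Phi$ that has a greedy policy of the form (1).

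If $c_1\ge c_2$, then $J_1\ge J_2$, so $\Phi$ is constant and $\beta_1=\beta_2=\sqrt{c_2}$ works. Assume $c_1<c_2$, and put $a=\sqrt{c_2}$ and $r=\sqrt{(c_2-c_1)/\kappa}$. The savings relative to the perfect channel are
$$
J_2-J_0=a^2-z^2,\qquad J_2-J_1=\kappa\big(r^2-(z-b)^2\big).\tag{3}
$$
For $z\ge0$, the first is nonnegative exactly when $z\in[0,a]$, and the second exactly when $z\in[b-r,b+r]$.

*Step 1: $\Phi$ has a minimizer in $[0,a+r]$.* For $b\ge a+r$, the two intervals share at most one point, so
$$
\Phi(b)=c_2-\int_0^a(a^2-z^2)\,q(z)\,dz-\kappa\int_{-r}^{r}(r^2-u^2)\,q(b+u)\,du.\tag{4}
$$
Since $q$ is nonincreasing, $\Phi$ is nondecreasing on $[a+r,\infty)$. Moreover, $0\le\min_iJ_i\le c_2$, so $\Phi$ is continuous by bounded convergence. Its minimum over $[0,a+r]$ is thus attained and is a global minimum.

*Step 2: every $b\in[0,a+r]$ has a greedy policy of the form (1).* For such $b$, the two intervals meet. Hence, for $z\ge0$,
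$$
\min\{J_0,J_1\}\le J_2\iff z\le\beta_2:=\max\{a,\,b+r\}.
$$
The difference
$$
J_0-J_1=(1-\kappa)z^2+2\kappa bz-(c_1+\kappa b^2)\tag{5}
$$
is nonpositive at $z=0$ and increases strictly to infinity. It therefore has a unique zero $z_0\ge0$, which is positive if $c_1>0$. Set $\beta_1=\min\{z_0,\beta_2\}$. Then $J_0$ is smallest on $[0,\beta_1]$, $J_1$ on $(\beta_1,\beta_2]$, and $J_2$ on $(\beta_2,\infty)$. ∎

**Remark 1.** The proof uses the monotonicity of $p_X$ only on $[\sqrt{c_2},\infty)$. The density need not be continuous or positive, and the source need not have any finite moments. For $c_1<c_2$, optimal thresholds are found by minimizing $\Phi$ over $[0,a+r]$ and solving the quadratic (5).

### B. Corollary and Counter Example

Theorem 1 says that restricting a symmetric sensor to (1) loses nothing. For sources such as the Gaussian and the Laplace, the same proof shows that this form is also necessary.

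**Corollary 1.** *In the setting of Theorem 1, suppose that $p_X$ is strictly decreasing on $[0,\infty)$. Then every optimal symmetric policy agrees almost everywhere with a policy of the form (1).*

*Proof.* Let $f$ be optimal, and let $b$ attain the minimum in (2). Then
$$
\min\Phi=J(f)=\mathbb E[J_{f(Z)}(Z,b)]\ge\Phi(b).
$$
So $b$ minimizes $\Phi$, and $f$ selects a smallest $J_i(z,b)$ at almost every $z$. The $J_i$ are distinct polynomials in $z$, so this selection is unique outside a finite set. If $c_1\ge c_2$, it is given by (1) with $\beta_1=\beta_2=\sqrt{c_2}$. Otherwise (4) is strictly increasing in $b$, which forces $b\le a+r$, and Step 2 applies. ∎

*Counter example.* The extra hypothesis in Corollary 1 cannot simply be dropped. Let $c_1<c_2$, and let $X$ be uniform on $[-L,L]$ with $L>a+2r$. Writing $y_+=\max\{y,0\}$, we have from (3)
$$
\min_iJ_i(z,b)\ge c_2-(a^2-z^2)_+-\kappa\big(r^2-(z-b)^2\big)_+ .\tag{6}
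$$
Integration gives $\Phi(b)\ge c_2-(2a^3+4\kappa r^3)/(3L)$ for all $b\ge0$. By (4), equality holds at $b=L-r$, so a greedy policy for this $b$ is optimal among symmetric policies. It uses the perfect channel for $a<|x|<L-2r$ and the noisy channel for $L-2r<|x|<L$, and hence is not of the form (1).

**Remark 2.** The same source recovers the observation in [1] that symmetry can be suboptimal *without* the side channel. There the coding is affine in $X$, and the calculation of Section III gives the noisy-channel error $\kappa\operatorname{Var}(X\mid U=1)$. A symmetric policy has conditional mean zero, so it costs at least $\Phi(0)$. For $b=0$, inequality (6) is strict near $z=0$, and therefore
$$
\Phi(0)>c_2-\frac{2a^3+2\kappa r^3}{3L}.
$$
The right-hand side is exactly the cost of the asymmetric policy that is silent on $[-a,a]$, uses the noisy channel on $(a,a+2r]$, and uses the perfect channel elsewhere.

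## V. The Problem with Hard Constraint

We return to the model with the side channel, now with i.i.d. source and noise sequences over times $1,\dots,T$. Transmissions are free, but each channel has a limited number of uses. The cost is the total mean squared error. We consider the strategies used in the dynamic program of [1], in which the single-stage policy is selected according to the time and the remaining budgets $(n_1,n_2)$ of the noisy and perfect channels.

**Corollary 2.** *Suppose that $\mathbb E[X^2]<\infty$ and that Assumptions 1–4 hold at each stage. Within this class of strategies, there is an optimal one whose stage policies all have the form (1), with infinite thresholds allowed.*

*Proof.* Let $W(n_1,n_2)$ be the optimal cost from the next stage onward, with $W=0$ after time $T$. It is finite, and it is nonincreasing in each budget because an extra opportunity can be ignored. Up to the additive constant $W(n_1,n_2)$, the dynamic programming step is the single-stage problem with the nonnegative prices
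$$
c_1=W(n_1-1,n_2)-W(n_1,n_2),\qquad c_2=W(n_1,n_2-1)-W(n_1,n_2),
$$
where any exhausted channel is removed.

If both channels are available, Theorem 1 applies. If only the perfect channel is available, take $\beta_1=\beta_2=\sqrt{c_2}$. If neither is, take $\beta_1=\beta_2=\infty$.

If only the noisy channel is available, replace $\Phi(b)$ by $\mathbb E[\min\{J_0(Z,b),J_1(Z,b)\}]$, which is at most $\mathbb E[Z^2]$. By dominated convergence, this function is continuous and tends to $\mathbb E[Z^2]$ as $b\to\infty$, so it has a minimizer. By (5), the thresholds $\beta_1=z_0$ and $\beta_2=\infty$ give a greedy policy for that minimizer, and this policy is optimal by (2). Backward induction completes the proof. ∎

## VI. Conclusions

We have reproved the threshold-in-threshold theorem of [1], [7] under its original assumptions: a symmetric unimodal source, a side channel for the sign, piecewise affine coding, and symmetric scheduling. Once the center of the coding is a free variable, a noisy interval separated from the silent region can be translated inward at no loss. When the two regions meet, the thresholds follow from one monotone quadratic. As in [1], [7], optimality is asserted within the symmetric class only.
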